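# MARTIN-LÖF RANDOMNESS OF PREDICTION ERRORS ALONG SAMPLE PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe showed that, for every computable model measure, the expected sum of the KL divergence errors of any sufficiently general computable prediction is a Martin-Löf random real. We strengthen the conclusion and weaken the hypothesis of this theorem.

First, we remove the expectation. With positive probability in every cylinder of positive measure, the error sum along the sampled sequence is Martin-Löf random relative to that sequence, even for the smaller Hellinger error. We determine exactly which random sequences have this property for all sufficiently general predictions.

Second, domination can be replaced by absolute continuity in this result if and only if the support of the model has no isolated point. Finally, we characterize the models for which Miyabe's theorem holds for the squared error.

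*2020 Mathematics Subject Classification.* 03D32, 68Q30.

*Key words and phrases.* computable prediction, Hellinger distance, absolute continuity, left-c.e. real.

## §1. Introduction.

A predictor reads a binary sequence drawn from an unknown computable measure $\mu$ and announces a probability for each bit before seeing it. By the work of Solomonoff [13], a prediction measure $\xi$ that dominates $\mu$ has finite total expected error. No computable $\xi$ dominates all computable measures. Miyabe [11] therefore studied the properties of all *sufficiently general* computable predictions, that is, of all computable $\xi$ dominating a suitable computable $\nu$. His main theorem [11, Theorem 4.1] states that their expected total KL divergence error is a left-c.e. Martin-Löf random real. Thus it converges as slowly as the approximations to Chaitin's $\Omega$.

This leaves two questions. The theorem concerns an average over all sequences, and an average may converge slowly because of rare events alone. Is the convergence slow along the sequence that is actually observed? Moreover, domination is much stronger than absolute continuity, the classical condition for successful prediction [2, 7]. Is domination needed?

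We answer both questions. For every computable $\mu$ and all sufficiently general $\xi$, the sum of the Hellinger errors along $X$ is Martin-Löf random relative to $X$ with positive probability, in every cylinder of positive measure. If the support of $\mu$ has no isolated point, it suffices that one fixed computable measure be absolutely continuous with respect to $\xi$ (Theorem 3.1). This covers all atomless measures and all measures of full support. Integration gives Miyabe's theorem, together with its analogue for every computable error function bounded below by a positive multiple of the Hellinger error (Corollary 3.2).

These statements are sharp. A $\mu$-random sequence has a random error sum for all sufficiently general predictions exactly when the conditional probabilities along it accumulate at $0$ or $1$. This also gives the infimum of the probability of a random error sum (Theorem 4.1). The condition on the support is necessary (Proposition 4.2). Absolute continuity, which amounts to summability of the Hellinger errors, cannot be relaxed to summability of all their higher powers (Proposition 4.3).

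Finally, we determine all computable $\mu$ for which the expected sum of the $L^p$ errors, $p\ge2$, is random for all sufficiently general predictions (Theorem 5.2). This was known for separated measures and $p=2$ [11, Proposition 4.16].

The closest earlier work is [11]. For Dirac measures, expected and pathwise sums coincide, so that article already gives the pathwise KL statement in this case. For general measures, Vovk [14], Hutter and Muchnik [6], and Huttegger, Walsh, and Zaffora Blando [5] study when the error sum along a random sequence is finite. We study its value and its rate of convergence. Reals that depend on $X$ and are random relative to $X$ appear in [4, 9], where they are built from a universal machine. Our main tools are the limit theorem of Barmpalias and Lewis-Pye [1], the criterion of Kabanov, Liptser, and Shiryaev [7], and the recursion theorem.

## §2. Preliminaries.

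This section sets up the notation and states the results that we quote.

### 2.1. Notations.

Indices start from $0$. For $X\in\{0,1\}^{\mathbb N}$, the prefix of length $n$ is $X_{\le n}$, and likewise for strings. The cylinder of a string $\sigma$ is $[\sigma]$. All measures on $\{0,1\}^{\mathbb N}$ are probability measures, and $\lambda$ is the uniform one. We write $\mu(\sigma)=\mu([\sigma])$ and $\mu(a|\sigma)=\mu(\sigma a)/\mu(\sigma)$.

A string $\sigma$ is *$\mu$-positive* if $\mu(\sigma)>0$. It is *splitting* if both $\sigma0$ and $\sigma1$ are $\mu$-positive. The support $\operatorname{supp}\mu$ consists of the sequences all of whose prefixes are $\mu$-positive. A product $\mu(\sigma)g(\sigma)$ is taken to be $0$ when $\mu(\sigma)=0$.

### 2.2. Computability theory.

We refer to [3] for background. We abbreviate Martin-Löf random to *ML-random*, and ML-random relative to $X$ to *$X$-random*. The $e$th c.e. set is $W_e$, and $W_{e,k}$ is its finite part enumerated by stage $k$.

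The $\mu$-positive strings of a computable measure form a c.e. set, which may be undecidable. A function is *computable on the $\mu$-positive strings* if some algorithm computes it on every such input.

**Lemma 2.1.** *Let $\mu$ be computable, and let $g$ be computable on the $\mu$-positive strings. If $|g|\le b$ for a total computable $b$, then $\sigma\mapsto\mu(\sigma)g(\sigma)$ is computable, uniformly in the data.*

**Proof.** For precision $\varepsilon$, wait until $\mu(\sigma)b(\sigma)<\varepsilon$ or $\mu(\sigma)>0$ is confirmed. Output $0$ in the first case, and approximate the product in the second. ⊣

Applied bit by bit, the same argument shows that a measure is computable if it has the same positive strings as $\mu$ and its conditional probabilities are computable on them.

**Theorem 2.2** (Barmpalias and Lewis-Pye [1], building on [8]; see also [10]). *Let $(\alpha_n)$ be a bounded non-decreasing sequence of uniformly $X$-computable reals with limit $\alpha$. Let $(\beta_n)$ be a strictly increasing $X$-computable sequence of rationals with an $X$-random limit $\beta$. Then*
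$$\lim_n\frac{\alpha-\alpha_n}{\beta-\beta_n}$$
*exists, is finite, and depends only on $\alpha$ and $\beta$. It is positive if and only if $\alpha$ is $X$-random.*

The published statement concerns increasing rational sequences, and its proof relativizes. To allow real $\alpha_n$, put $\varepsilon_n=2^{-n}\min_{k\le n}(\beta_{k+1}-\beta_k)$ and replace $\alpha_n$ by a rational in $(\alpha_n-2\varepsilon_n,\alpha_n-\varepsilon_n)$. The new sequence is increasing, and the ratio changes by $o(1)$.

The halting probability $\Omega^X$ of a universal prefix-free oracle machine is $X$-random for every $X$ [4]. Approximate it at stage $n$ using only $X_{\le n}$, and average the $n$th increment with $2^{-n-1}$. This gives a computable function $w$ from strings to positive rationals such that
$$\sum_n w(X_{\le n})\ \text{ is at most $1$ and is $X$-random, for every }X. \tag{1}$$
Throughout the article, we put
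$$z_n=w(0^n),\qquad \Omega=\sum_n z_n,\qquad t_n=\sum_{k\ge n}z_k .$$

Following Miller [10], for a left-c.e. real $\alpha$ we write $\partial\alpha=\lim_n(\alpha-\alpha_n)/t_n$, where $(\alpha_n)$ is any non-decreasing computable approximation. By Theorem 2.2, $\partial$ is finite, non-negative, and additive, and $\partial\alpha>0$ exactly when $\alpha$ is ML-random.

The next fact is a standard case of van Lambalgen's theorem.

**Lemma 2.3.** *If $\mu$ is computable, then $\Omega$ is $X$-random for $\mu$-almost every $X$.*

**Proof.** Let $(U_k^X)$ be a universal oracle ML-test, and let $\delta>0$ be rational. The sets $\{y:\mu\{X:y\in U_k^X\}>\delta\}$ are uniformly c.e. open. By Fubini's theorem and Markov's inequality, they have Lebesgue measure at most $2^{-k}/\delta$. One of them therefore omits $\Omega$. Hence the set of $X$ for which $\Omega$ is not $X$-random has measure at most $\delta$. ⊣

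### 2.3. Theory of inductive inference.

A measure $\xi$ *dominates* $\nu$ if $\nu\le c\,\xi$ for a constant $c$. This implies absolute continuity, written $\nu\ll\xi$. As in [11], a property holds for all *sufficiently general* computable $\xi$ if, for some computable $\nu$, it holds for all computable $\xi$ dominating $\nu$.

Suppose that every $\mu$-positive string is $\xi$-positive. The KL divergence error and the Hellinger error at a $\mu$-positive string $\sigma$ are
$$d_\sigma(\mu\|\xi)=\sum_{a\in\{0,1\}}\mu(a|\sigma)\ln\frac{\mu(a|\sigma)}{\xi(a|\sigma)},\qquad h_\sigma(\mu,\xi)=\sum_{a\in\{0,1\}}\Big(\sqrt{\mu(a|\sigma)}-\sqrt{\xi(a|\sigma)}\Big)^2 .$$
They satisfy $h_\sigma\le d_\sigma$ and $h_\sigma\le2$. For $X\in\operatorname{supp}\mu$ and $n\le\infty$, let
$$H_n(\mu,\xi;X)=\sum_{k<n}h_{X_{\le k}}(\mu,\xi),\qquad H_{\ge n}(\mu,\xi;X)=\sum_{k\ge n}h_{X_{\le k}}(\mu,\xi).$$
The square root of $H_{\ge n}$ is an $\ell^2$-distance, so it satisfies the triangle inequality. We write $D_\infty(\mu\|\xi;X)=\sum_k d_{X_{\le k}}(\mu\|\xi)$, and $D_\infty(\mu\|\xi)$ for its $\mu$-expectation.

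**Theorem 2.4** (Kabanov, Liptser, and Shiryaev [7]; see [12, Chapter VII, §6]). *Suppose that every $\nu$-positive string is $\xi$-positive. Then $\nu\ll\xi$ if and only if $H_\infty(\nu,\xi;X)<\infty$ for $\nu$-almost every $X$.*

If $\mu\le c\,\xi$, then the chain rule for KL divergence and [6, Lemma 4] give, respectively,
$$D_\infty(\mu\|\xi)\le\ln c,\qquad \int\exp\big(\tfrac12H_\infty(\mu,\xi;X)\big)\,d\mu(X)\le\sqrt c. \tag{2}$$

Now let $\mu$ and $\xi$ be computable, and let $X$ be $\mu$-ML-random. Then $X\in\operatorname{supp}\mu$, and $\xi(X_{\le n})/\mu(X_{\le n})$ is bounded. If $\xi$ dominates $\mu$, then $D_\infty(\mu\|\xi;X)$ and $H_\infty(\mu,\xi;X)$ are finite. Indeed, taken over the $\mu$-positive prefixes, these sums are lower semicomputable functions with finite integral.

## §3. Rate of convergence along sample paths.

From now on, $\mu$ is a computable model measure.

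### 3.1. Martin-Löf randomness of the error sum.

For a computable measure $\xi$ of full support, let
$$G(\mu,\xi)=\{X\in\operatorname{supp}\mu:\ H_\infty(\mu,\xi;X)\text{ is finite and $X$-random}\}.$$
By Theorem 2.2 and Lemma 2.3,
$$0<\lim_n\frac{H_{\ge n}(\mu,\xi;X)}{t_n}<\infty\quad\text{for $\mu$-almost every }X\in G(\mu,\xi). \tag{3}$$

The following is our main result.

**Theorem 3.1.** *For every computable measure $\mu$, there is a computable measure $\nu$, dominating $\mu$ and $\lambda$, with the following property. Let $\xi$ be a computable measure such that*

(a) *$\xi$ dominates $\nu$, or*

(b) *$\nu\ll\xi$ and $\operatorname{supp}\mu$ has no isolated point.*

*Then $\mu(G(\mu,\xi)\cap[\rho])>0$ for every $\mu$-positive string $\rho$.*

In both cases $\xi$ has full support, because $\lambda\ll\xi$.

The conclusion passes to larger errors and to expectations. An *error function* is a computable $\ell:[0,1]\times(0,1)\to[0,\infty)$ such that, for some $\kappa>0$,
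$$\ell(x,y)\ge\kappa\big((\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\big).$$
Examples are the KL divergence, the Hellinger error, and the total variation distance.

**Corollary 3.2.** *Let $\mu,\xi$ be as in Theorem 3.1, let $\ell$ be an error function, and put $S(X)=\sum_n\ell\big(\mu(1|X_{\le n}),\xi(1|X_{\le n})\big)$.*

(i) *For every $X\in G(\mu,\xi)$, the sum $S(X)$ is infinite or $X$-random.*

(ii) *The expectation $\int S\,d\mu$ is infinite or a left-c.e. ML-random real.*

**Proof.** Let $S_n(X)$ be the sum of the first $n$ terms. Then $S(X)-S_n(X)\ge\kappa H_{\ge n}(\mu,\xi;X)$. Comparing both sides with the tail of (1), by Theorem 2.2, gives (i).

For (ii), suppose that $\int S\,d\mu<\infty$. The reals $\int S_n\,d\mu$ are uniformly computable by Lemma 2.1, applied with $b(\sigma)=\max_x\ell(x,\xi(1|\sigma))$. By Fatou's lemma, (3), and Theorem 3.1,
$$\partial\!\int S\,d\mu\ \ge\ \kappa\int_{G(\mu,\xi)}\liminf_n\frac{H_{\ge n}(\mu,\xi;X)}{t_n}\,d\mu(X)>0. \qquad ⊣$$

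**Remark 3.3.** In view of (2), case (a) of Corollary 3.2(ii) for KL divergence is [11, Theorem 4.1]. Our proof is independent of the one given there. The last step of that proof uses the identity $D(\mu\|\xi)=D(\mu\|\nu)+\alpha D(\nu\|\xi)$ with $\alpha>0$, which does not hold in general: for $\xi=(\mu+\nu)/2$, convexity gives $D(\mu\|\xi)\le D(\mu\|\nu)/2$. The corollary confirms that the statement of that theorem is correct.

We prove Theorem 3.1 by two constructions. The first treats sequences along which one bit is sometimes extremely unlikely. The second treats sequences with infinitely many splitting prefixes.

### 3.2. Case of non-separated sequences.

For a $\mu$-positive string $\sigma$, let $m(\sigma)=\min_a\mu(a|\sigma)$. Fix a rational-valued function $\tilde m$, computable on the $\mu$-positive strings, with
$$m(\sigma)\le\tilde m(\sigma)\le m(\sigma)+2^{-|\sigma|}.$$

**Definition 3.4.** A sequence $X\in\operatorname{supp}\mu$ is *separated* if $\liminf_n m(X_{\le n})>0$. The set of non-separated sequences in $\operatorname{supp}\mu$ is denoted by $N(\mu)$.

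This is a pointwise version of the separated measures in [11, Definition 4.14]. Every atom of $\mu$ belongs to $N(\mu)$.

**Proposition 3.5.** *There is a computable measure $\nu^*$ such that, whenever a computable $\xi$ dominates $\nu^*$, $\mu$, and $\lambda$, every $\mu$-ML-random $X\in N(\mu)$ belongs to $G(\mu,\xi)$.*

As in [11, Lemma 4.3 and Proposition 4.13], we divert portions of mass whose sum is random. Here both the portions and the times of diversion depend on the sequence.

**Proof.** We mark some $\mu$-positive strings by recursion on length. If $\sigma$ has exactly $k$ marked proper prefixes, put $u(\sigma)=w(\sigma_{\le k})$, and mark $\sigma$ if
$$\tilde m(\sigma)\le2^{-k}u(\sigma).$$
By (1), the values of $u$ at the marked prefixes of any sequence add up to at most $1$. Define
$$\nu^*(\tau)=\mu(\tau)\Big(1-\sum_\sigma u(\sigma)\Big)+\sum_\sigma u(\sigma)\mu(\sigma)2^{|\sigma|-|\tau|},$$
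where $\sigma$ ranges over the marked proper prefixes of $\tau$. Thus, at a marked $\sigma$, the mass $u(\sigma)\mu(\sigma)$ stops following $\mu$ and is spread uniformly over $[\sigma]$. The formula gives $\nu^*(\tau0)+\nu^*(\tau1)=\nu^*(\tau)$, so $\nu^*$ is a measure. It is computable by Lemma 2.1.

Let $\xi$ and $X$ be as in the statement, and put $w_k=w(X_{\le k})$. If $X$ had exactly $k$ marked prefixes, then $\tilde m(X_{\le n})>2^{-k}w_k$ for all large $n$, contrary to $X\in N(\mu)$. Hence $X$ has infinitely many marked prefixes $\sigma_0,\sigma_1,\dots$, listed by length, and $|\sigma_k|\ge k$.

Choose $c$ such that $\nu^*\le c\,\xi$ and $\xi(X_{\le n})\le c\,\mu(X_{\le n})$ for all $n$. For both bits $a$,
$$\xi(a|\sigma_k)\ge\frac{\nu^*(\sigma_ka)}{c^2\mu(\sigma_k)}\ge\frac{w_k}{2c^2}.$$
For one of the bits, $\mu(a|\sigma_k)\le2^{-k}w_k$. Therefore $h_{\sigma_k}(\mu,\xi)\ge w_k/(8c^2)$ for all large $k$. It follows that
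$$H_{\ge n}(\mu,\xi;X)\ge\frac1{8c^2}\sum_{k\ge n}w_k$$
for all large $n$. Since $H_\infty(\mu,\xi;X)$ is finite, it is $X$-random by (1) and Theorem 2.2. ⊣

### 3.3. Case of infinitely many splittings.

**Proposition 3.6.** *Let $B$ be a set of splitting strings whose characteristic function is computable on the $\mu$-positive strings. There is a computable measure $\nu^B$ with the following property. Suppose that*

- *$\xi$ is a computable measure of full support with $\nu^B\ll\xi$, and*
- *$\rho$ is $\mu$-positive, and $\mu$-almost every $X\in[\rho]$ has infinitely many prefixes in $B$.*

*Then $\mu(G(\mu,\xi)\cap[\rho])>0$.*

We construct perturbations $\nu_e$ of $\mu$ whose strength grows each time an element enters $W_e$. The recursion theorem provides a perturbation that grows whenever it sees the error of $\xi$ on itself grow. Absolute continuity stops this process. At that point $\xi$ is much closer to $\nu_e$ than $\mu$ is, so $\xi$ cannot be close to $\mu$.

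**Proof.** *Step 1: the measure.* Put
$$b_{e,k}=\min\big\{\tfrac15,\ 4^{\,e+|W_{e,k}|}z_k\big\}.$$
At a $\mu$-positive string $\sigma\notin B$, let $\nu_e(\cdot|\sigma)=\mu(\cdot|\sigma)$.

Suppose that $\sigma\in B$ has exactly $k$ proper prefixes in $B$. Write $\mu(1|\sigma)=\sin^2\varphi$ with $0<\varphi<\pi/2$, and let $\theta=2\arcsin(\sqrt{b_{e,k}}/2)$, so that $0<\theta<1/2$. Wait until $\varphi<1$ or $\varphi>1/2$ is confirmed. Put $\varphi'=\varphi+\theta$ in the first case and $\varphi'=\varphi-\theta$ in the second, and let $\nu_e(1|\sigma)=\sin^2\varphi'$. Then $0<\varphi'<\pi/2$ and
$$h_\sigma(\mu,\nu_e)=2-2\cos\theta=b_{e,k}. \tag{4}$$

The measures $\nu_e$ have the same positive strings as $\mu$. They are uniformly computable by the comment after Lemma 2.1. Let $\nu^B=\sum_e2^{-e-1}\nu_e$.

*Step 2: a bound for all indices.* Fix $\xi$ and $\rho$ as in the statement. Let $P_e$ be $\nu_e$ conditioned on $[\rho]$, and write $F_{e,n}(X)=H_n(\nu_e,\xi;X)$. Since $\nu_e\ll\xi$, Theorem 2.4 gives
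$$P_e(F_{e,\infty}<\infty)=1\quad\text{for every }e. \tag{5}$$
Consider
$$\alpha_n=\sum_{e,j}2^{-e-j}\int\min\{F_{e,n},j\}\,dP_e .$$
Each integral is at most $j$ and is computable uniformly in $e,j,n$, by Lemma 2.1. Hence $(\alpha_n)$ is a bounded non-decreasing sequence of uniformly computable reals. By monotone convergence, its limit $\alpha$ is given by the same formula with $n=\infty$. Fix a number $C>\partial\alpha$.

Let $E_{e,j}=\{X\in[\rho]\cap\operatorname{supp}\mu:F_{e,\infty}(X)\le j\}$. The difference $\min\{F_{e,\infty},j\}-\min\{F_{e,n},j\}$ is non-negative, and on $E_{e,j}$ it equals $H_{\ge n}(\nu_e,\xi;X)$. Thus, by Fatou's lemma,
$$\int_{E_{e,j}}\liminf_n\frac{H_{\ge n}(\nu_e,\xi;X)}{t_n}\,dP_e(X)\le2^{e+j}\,\partial\alpha<C\,2^{e+j}\quad\text{for all }e,j. \tag{6}$$

*Step 3: the choice of an index.* Fix an integer $J\ge0$ with $2^J>4C$, and let
$$V_e=\{j:\ j<J\ \text{ or }\ P_e(F_{e,\infty}>j)>\tfrac12\}.$$
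Up to a $P_e$-null set, $\{F_{e,\infty}>j\}$ is the union of the cylinders of those $\mu$-positive strings along which the partial sum already exceeds $j$. Its measure is therefore left-c.e. uniformly in $e,j$, and the sets $V_e$ are uniformly c.e. Each $V_e$ is an initial segment of the non-negative integers, and it is finite by (5).

By the recursion theorem, there is an $e$ with $W_e=V_e$. Fix this $e$, and let $j=|W_e|$. Then $j\notin V_e$, so
$$j\ge J\quad\text{and}\quad P_e(E_{e,j})\ge\tfrac12. \tag{7}$$

*Step 4: comparison with $\mu$.* Since $W_e$ is finite and $z_k\to0$, we have $b_{e,k}=4^{e+j}z_k$ for all large $k$. By (4), $H_\infty(\nu_e,\mu;X)\le\sum_kb_{e,k}<\infty$ on $\operatorname{supp}\mu$. Hence $\nu_e\ll\mu$ by Theorem 2.4, and so $P_e\ll\mu$.

Consequently, $P_e$-almost every $X$ has infinitely many prefixes in $B$ and, by Lemma 2.3, makes $\Omega$ an $X$-random real. Consider such an $X$ in $E_{e,j}$. Its prefix in $B$ with $k$ predecessors in $B$ has length at least $k$. Therefore (4) gives
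$$H_{\ge n}(\mu,\nu_e;X)\ge\sum_{k\ge n}b_{e,k}=4^{e+j}t_n\quad\text{for all large }n. \tag{8}$$
By Theorem 2.2 relative to $X$, the lower limit in (6) is a limit. By (6), (7), and Markov's inequality, the set of those $X$ that also satisfy
$$\lim_n\frac{H_{\ge n}(\nu_e,\xi;X)}{t_n}\le4C\,2^{e+j} \tag{9}$$
has $P_e$-measure at least $1/4$. It therefore has positive $\mu$-measure.

Let $X$ belong to this set. The triangle inequality shows that $H_\infty(\mu,\xi;X)<\infty$. Together with (8) and (9), it also gives
$$\liminf_n\sqrt{\frac{H_{\ge n}(\mu,\xi;X)}{t_n}}\ \ge\ 2^{e+j}-\sqrt{4C\,2^{e+j}}\ >\ 0,$$
where the last inequality holds because $2^{e+j}\ge2^J>4C$. By Theorem 2.2 relative to $X$, we conclude that $X\in G(\mu,\xi)$. ⊣

**Proof of Theorem 3.1.** We take
$$\nu=\tfrac14(\mu+\lambda+\nu^*+\nu^B),$$
where $B$ is chosen according to the support of $\mu$.

Suppose first that $\operatorname{supp}\mu$ has no isolated point. Then every sequence in it has infinitely many splitting prefixes. For each $k$, enumerate the splitting strings of length at least $k$ until a finite set $B_k$ of them is seen to cover $\mu$-measure greater than $1-2^{-k}$. The set $B=\bigcup_kB_k$ is decidable, because $\sigma$ can belong to $B_k$ only for $k\le|\sigma|$. By the Borel–Cantelli lemma, $\mu$-almost every sequence has a prefix in $B_k$ for all large $k$. Proposition 3.6 thus applies to every $\mu$-positive $\rho$, under either (a) or (b).

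Suppose next that $\operatorname{supp}\mu$ has an isolated point, so that only (a) is relevant. Let $B$ be the set of $\mu$-positive $\sigma$ with $\tilde m(\sigma)>2^{-|\sigma|}$. These strings are splitting, and all long prefixes of a separated sequence belong to $B$. If $\mu(N(\mu)\cap[\rho])=0$, apply Proposition 3.6. Otherwise, apply Proposition 3.5. ⊣

## §4. Optimality.

We now examine how far the conclusion and the hypotheses of Theorem 3.1 can be improved.

### 4.1. Probability of a random error sum.

**Theorem 4.1.** *Let $\mu$ be computable, and let $\nu$ be the measure constructed in the proof of Theorem 3.1.*

(i) *A $\mu$-ML-random sequence $X$ belongs to $G(\mu,\xi)$ for all sufficiently general computable $\xi$ if and only if $X\in N(\mu)$.*

(ii) *For every computable $\nu'$ dominating $\nu$,*
$$\inf\{\mu(G(\mu,\xi)):\ \xi\text{ is computable and dominates }\nu'\}=\mu(N(\mu)).$$

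*Both statements remain true if $G(\mu,\xi)$ is defined with $D_\infty(\mu\|\xi;X)$ in place of $H_\infty(\mu,\xi;X)$.*

Thus the error sum is almost surely random for all sufficiently general predictions exactly when $\mu(N(\mu))=1$. For the fair coin, the probability is positive for all sufficiently general predictions, but its infimum is $0$.

**Proof.** Proposition 3.5 gives the "if" part of (i) and the inequality $\ge$ in (ii). For KL divergence, we also use Corollary 3.2(i) and the finiteness of $D_\infty(\mu\|\xi;X)$ at $\mu$-ML-random $X$.

For the converse, let $\nu'$ be any computable measure. Put $\zeta=(\nu'+\mu+\lambda)/3$ and
$$r(\sigma)=\frac{\min_a\mu(\sigma a)}{\zeta(\sigma)}.$$
The function $r$ is total computable. For $K\ge1$, let
$$Q_K=\{X:\ r(X_{\le n})>2/K\text{ for all }n\ge K\}.$$
These sets increase with $K$. Their union contains every separated $\mu$-ML-random sequence, because $r=m\mu/\zeta$ and $\zeta/\mu$ is bounded along such a sequence.

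Choose a decidable set $T$ with $\{r>2/K\}\subseteq T\subseteq\{r>1/K\}$. Define $\xi_K(\cdot|\sigma)=\mu(\cdot|\sigma)$ if $|\sigma|\ge K$ and $\sigma_{\le i}\in T$ whenever $K\le i\le|\sigma|$. Otherwise, define $\xi_K(\cdot|\sigma)=\zeta(\cdot|\sigma)$. The strings in $T$ are $\mu$-positive, so $\xi_K$ is computable.

We check that $\xi_K$ dominates $\zeta$, and hence $\nu'$. If the first clause is used at no proper prefix of $\tau$, then $\xi_K(\tau)=\zeta(\tau)$. Otherwise, let $\sigma$ be the longest proper prefix at which it is used, and let $a$ be the next bit of $\tau$. Then
$$\frac{\xi_K(\tau)}{\zeta(\tau)}=\frac{\mu(\sigma a)}{\zeta(\sigma a)}\cdot\frac{\zeta(\tau_{\le K})}{\mu(\tau_{\le K})}\ge\frac{r(\sigma)}3>\frac1{3K}.$$

Along each $X\in Q_K$, the predictions of $\xi_K$ and $\mu$ coincide from time $K$ on. Both error sums along $X$ are thus finite sums of computable reals, and are not ML-random. This proves the "only if" part of (i). It also gives $\mu(G(\mu,\xi_K))\le1-\mu(Q_K)$. Since $\lim_K\mu(Q_K)\ge1-\mu(N(\mu))$, statement (ii) follows. ⊣

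### 4.2. Domination and absolute continuity.

The condition on the support in Theorem 3.1(b) is necessary.

**Proposition 4.2.** *Suppose that $[\rho]\cap\operatorname{supp}\mu=\{A\}$. For every computable $\nu$, there is a computable $\xi$ of full support such that $\xi$ dominates $\mu$, $\nu\ll\xi$, and $G(\mu,\xi)\cap[\rho]=\emptyset$.*

**Proof.** By mixing with $\lambda$, we may assume that $\nu$ has full support. The sequence $A$ is an atom of $\mu$, so it is computable. Let $\tau_n$ be the one-bit extension of $A_{\le n}$ that is not a prefix of $A$, and put
$$\xi=\tfrac12\mu+\sum_n2^{-n-2}\,\nu(\,\cdot\mid[\tau_n]).$$
The cylinders $[\tau_n]$ partition the complement of $\{A\}$, and $\xi(\{A\})>0$. Hence $\nu\ll\xi$.

For $n\ge|\rho|$, we have $\mu(\tau_n)=0$, $\xi(\tau_n)=2^{-n-2}$, and $\xi(A_{\le n})\ge\mu(\{A\})/2$. So the errors along $A$ are $O(2^{-n})$, and their sum is computable. ⊣

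For a Dirac measure $\mu$, this construction gives $D_\infty(\mu\|\xi)=\ln2$. In that case absolute continuity is insufficient even for the expected sum.

By Theorem 2.4, the hypothesis $\nu\ll\xi$ says that the Hellinger errors of $\xi$ on the model $\nu$ are almost surely summable. The exponent $1$ here cannot be raised.

**Proposition 4.3.** *Let $\mu$ have full support. For every computable $\nu$, there is a computable $\xi$ of full support such that $\mu(G(\mu,\xi))=0$ and, $\nu$-almost surely,*
$$\sum_nh_{X_{\le n}}(\nu,\xi)^p<\infty\quad\text{for all }p>1.$$

**Proof.** Let $\zeta=(\mu+\nu)/2$ and $a(\sigma)=h_\sigma(\mu,\zeta)$. Let $s(\sigma)$ be the sum of $a$ over the proper prefixes of $\sigma$. Choose a decidable set $T$ with
$$\{a>2\exp(-s)\}\subseteq T\subseteq\{a>\exp(-s)\}.$$
Let $\xi$ have the conditional probabilities of $\zeta$ on $T$, and those of $\mu$ elsewhere.

By Theorem 2.4, along $\mu$-almost every sequence, $s$ is bounded and $a$ tends to $0$. Such a sequence has only finitely many prefixes in $T$, so its error sum is computable. Hence $\mu(G(\mu,\xi))=0$.

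For every $\sigma$, we have $h_\sigma(\zeta,\xi)^p\le a(\sigma)\big(2\exp(-s(\sigma))\big)^{p-1}$. Since $a\le2$ is the increment of $s$, the sum of the right side along any sequence is at most
$$2^{p-1}\int_0^\infty\exp\big(-(p-1)(x-2)\big)\,dx<\infty.$$
Finally, $h_\sigma(\nu,\xi)\le2h_\sigma(\nu,\zeta)+2h_\sigma(\zeta,\xi)$, and the errors $h_\sigma(\nu,\zeta)$ are $\nu$-almost surely summable by Theorem 2.4. ⊣

## §5. $L^p$-norm of measures.

The squared error can be much smaller than the Hellinger error, so Corollary 3.2 does not cover it. In this section we determine when its expected sum is random.

Let $\xi$ be a computable measure dominating $\mu$, and let $p\ge2$ be computable. Put $\delta_\sigma=|\mu(1|\sigma)-\xi(1|\sigma)|$. In the notation of [11],
$$\ell_{p,\sigma}=2\delta_\sigma^{\,p},\qquad L_{p,\infty}(\mu,\xi)=\sum_\sigma\mu(\sigma)\ell_{p,\sigma}.$$
Write $h_\sigma=h_\sigma(\mu,\xi)$. The identity $|x-y|=|\sqrt x-\sqrt y|(\sqrt x+\sqrt y)$ gives
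$$\ell_{p,\sigma}\le4h_\sigma,\qquad \ell_{p,\sigma}\le2h_\sigma\big(2\sqrt{m(\sigma)}+\sqrt{h_\sigma}\big)^2. \tag{10}$$
For the second bound, we apply the identity to the bit that is less likely under $\mu$. By (2), (10), and Lemma 2.1, $L_{p,\infty}(\mu,\xi)$ is finite and left-c.e.

**Definition 5.1.** A computable measure $\mu$ is *almost finite* if there are uniformly c.e. open sets $U_e$ with $\mu(U_e)\le2^{-e}$, each of which has a finite complement.

Dirac measures are almost finite. Every almost finite measure is purely atomic.

**Theorem 5.2.** *Let $\mu$ be a computable measure.*

(i) *If $\mu$ is not almost finite, then for all sufficiently general computable $\xi$, the real $L_{p,\infty}(\mu,\xi)$ is ML-random for every computable $p\ge2$.*

(ii) *If $\mu$ is almost finite, then $L_{p,\infty}(\mu,\xi)$ is not ML-random for any computable $p\ge2$ and any computable $\xi$ dominating $\mu$.*

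For (i), we find disjoint cylinders whose total measure is random, and force a large error inside them.

**Lemma 5.3.** *If $\mu$ is not almost finite, there is a decidable prefix-free set $R$ such that $\sum_{\sigma\in R}\mu(\sigma)$ is ML-random.*

**Proof.** Let $(\tau_s)$ be a computable list in which every string occurs infinitely often. We enumerate open sets $U_e$, starting from $U_{e,0}=\emptyset$. At stage $s$, compute a rational upper bound for $\mu(U_{e,s}\cup[\tau_s])$ with error at most $2^{-s}$. Add $[\tau_s]$ if this bound is at most $2^{-e}\sum_{k<s}z_k$. Then $\mu(U_e)\le2^{-e}\Omega\le2^{-e}$.

Suppose that $\gamma=2^{-e}\Omega-\mu(U_e)>0$. Then every $[\tau]$ with $\mu(\tau)<\gamma$ is eventually added. Each point outside $U_e$ is thus an atom of mass at least $\gamma$, and $U_e$ has a finite complement.

Since $\mu$ is not almost finite, it follows that $\mu(U_e)=2^{-e}\Omega$ for some $e$. Like every c.e. open set, this $U_e$ is generated by a decidable prefix-free set. ⊣

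**Proof of Theorem 5.2.** (i) Take $R$ from Lemma 5.3. We use the paths of [11, Lemma 4.4] in the following form. From a $\mu$-positive string $\sigma$, we can compute a sequence $Z^\sigma\in[\sigma]$ with
$$\mu(Z^\sigma_{\le|\sigma|+i})\le(2/3)^i\mu(\sigma)\quad\text{for all }i. \tag{11}$$
Indeed, if a string satisfies the $i$th bound, one of its one-bit extensions satisfies the next bound strictly, and we can search for it.

Let $\zeta$ be obtained from $\mu$ by moving the mass of $[\sigma]$ to the point $Z^\sigma$, for each $\mu$-positive $\sigma\in R$. If $\tau$ has no prefix in $R$, then $\zeta(\tau)=\mu(\tau)$. If $\tau$ extends $\sigma\in R$, then $\zeta(\tau)$ is $\mu(\sigma)$ times the indicator of $Z^\sigma\in[\tau]$. Hence $\zeta$ is computable by Lemma 2.1.

Let $\xi$ be a computable measure dominating $\mu$, with $\zeta\le c\,\xi$. Put
$$a=\partial\sum_{\sigma\in R}\mu(\sigma)>0,\qquad b=\partial\sum_{\sigma\in R}\xi(\sigma)<\infty .$$
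Choose $M>\max\{1,b/a\}$, let $\varepsilon=1/(cM)$, and choose an integer $I$ with $(3/4)^I\varepsilon>(2/3)^I$.

Consider a $\mu$-positive $\sigma\in R$ with $\xi(\sigma)\le M\mu(\sigma)$. Then $\xi(\{Z^\sigma\})\ge\varepsilon\,\xi(\sigma)$. So the conditional $\xi$-probabilities of the bits of $Z^\sigma$ after $\sigma$ have product at least $\varepsilon$, and each of them is at least $\varepsilon$.

At a step with $\delta\le\varepsilon/4$, the conditional $\mu$-probability of the next bit is therefore at least $3/4$ of its conditional $\xi$-probability. If this happens at each of the first $i$ steps, then
$$\mu(Z^\sigma_{\le|\sigma|+i})\ge(3/4)^i\varepsilon\,\mu(\sigma).$$
By (11), this is impossible for $i=I$. The first step with $\delta>\varepsilon/4$ thus occurs at a string $\tau$ extending $\sigma$ with $\mu(\tau)\ge(3/4)^I\varepsilon\,\mu(\sigma)$. Hence
$$\mu(\tau)\ell_{p,\tau}\ge\kappa\,\mu(\sigma),\qquad\text{where }\kappa=2(\varepsilon/4)^p(3/4)^I\varepsilon.$$

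Distinct strings $\sigma\in R$ give distinct strings $\tau$. For the remaining $\sigma\in R$, we have $\mu(\sigma)-\xi(\sigma)/M\le0$. It follows that
$$\sum_{|\tau|\ge n}\mu(\tau)\ell_{p,\tau}\ \ge\ \kappa\sum_{\sigma\in R,\ |\sigma|\ge n}\Big(\mu(\sigma)-\frac{\xi(\sigma)}M\Big).$$
Dividing by $t_n$ and taking limits, we obtain $\partial L_{p,\infty}(\mu,\xi)\ge\kappa(a-b/M)>0$.

(ii) Let $(U_e)$ witness that $\mu$ is almost finite. By (2), $H_\infty(\mu,\xi;\cdot)$ is square integrable. By the Cauchy–Schwarz inequality, there is a constant $C$ such that, for every open set $U$,
$$\sum_{[\sigma]\subseteq U}\mu(\sigma)h_\sigma\le\int_UH_\infty(\mu,\xi;X)\,d\mu(X)\le C\sqrt{\mu(U)}. \tag{12}$$
Let $\beta_e$ be the left side for $U=U_e$. These reals are uniformly left-c.e., and $\beta=\sum_e\beta_e$ is finite. Since $\partial$ is additive and non-negative, $\sum_{e\le k}\partial\beta_e\le\partial\beta$ for every $k$. Hence $\partial\beta_e\to0$.

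Fix $e$. The complement of $U_e$ is a finite $\Pi^0_1$ class, so its members are computable. We claim that each member $A$ satisfies
$$\sum_{k\ge n}\mu(A_{\le k})\,\ell_{p,A_{\le k}}=o(t_n). \tag{13}$$

If $A$ is not an atom, apply (12) to $U=[A_{\le n}]$. Since $\mu(A_{\le n})$ is a computable sequence tending to $0$, the real $\sum_k\mu(A_{\le k})h_{A_{\le k}}$ is computable. Its tail is $o(t_n)$ by Theorem 2.2, and the first bound in (10) gives (13).

If $A$ is an atom, then $m(A_{\le k})\to0$ and $h_{A_{\le k}}\to0$. The tail of $\sum_k\mu(A_{\le k})h_{A_{\le k}}$ is $O(t_n)$ by Theorem 2.2, and the second bound in (10) gives (13).

The strings $\sigma$ with $[\sigma]\not\subseteq U_e$ are exactly the prefixes of these finitely many sequences $A$. In particular, they form a decidable set, so $\partial\beta_e$ can be evaluated from the partial sums of $\beta_e$ taken by length. By (10) and (13),
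$$\partial L_{p,\infty}(\mu,\xi)\le4\,\partial\beta_e.$$
Letting $e\to\infty$ gives $\partial L_{p,\infty}(\mu,\xi)=0$, so this real is not ML-random. ⊣
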